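# A Characterization of Finite Distance Dependence for Relational Learning with One Template

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC bound of He and Zhang (2014) for learning from one network assumes *finite distance dependence*: the features of distant cliques are exactly uncorrelated. We ask which clique templates guarantee this, for all features, on every regular network. For a positive template on finitely many labels, we prove that three properties are equivalent: finite distance dependence, exactness of the Bethe approximation on every network, and the existence of a certain grading of the template. Moreover, if one particular scalar statistic is uncorrelated at a distance, then all labels of distant cliques are independent. The criterion is decidable, although the same question restricted to square tori is not. The dependence range is at most exponential in the number of labels, and this order is attained. Finally, if the property holds on an open set of parameters, then the maximum likelihood estimator has exactly the law it would have on an i.i.d. sample.

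## 1 Introduction

A relational Markov network is specified by a clique template, which is applied to whichever network is observed. Guarantees for maximum likelihood estimation (MLE) from one network usually restrict the dependence among cliques. Xiang and Neville (2011) assume summable covariances. He and Zhang (2014) assume that covariances vanish beyond a distance $\lambda^*$. They give a sample size of order $d^{\lambda^*}/(\varepsilon^2\delta)$ for degree $d$, error $\varepsilon$ and failure probability $\delta$. Their assumption concerns the distribution, whereas a modeller chooses a template. It is therefore natural to ask which templates produce it.

For chains the answer is classical: a positive transition matrix gives a finitely dependent chain exactly when it has a single nonzero eigenvalue. Such chains were studied by Aaronson et al. (1992) and Matúš (1998). On general graphs, loop expansions around the Bethe approximation (Chertkov and Chernyak, 2006) give sufficient conditions for correlations to decay exponentially (Midha et al., 2026). We know of no characterization of exact vanishing.

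The closest work comes from invariant theory. Acuaviva et al. (2023) and Cai and Young (2025) show that two systems of tensors take equal values on all networks exactly when their orbit closures under changes of basis meet. This makes equality decidable, in contrast with the case of tori (Scarpa et al., 2020). We rely on their approach, and the equivalence of (d) and (e) in Theorem 4.1 below follows from it and from Kempf (1978). Counting arguments that force a network sum to vanish appear in Cai et al. (2016). These results compare a model with a second, given model. An assumption about covariances supplies no second model, and finding one is our main difficulty.

In this paper we characterize the templates with finite distance dependence (Theorem 4.1). There are two new steps. The first shows that a single vanishing covariance, or exactness of the Bethe approximation, forces the template to degenerate to a product under changes of basis. It suffices to assume either property on networks of large girth. The second shows that such a degeneration forces exact independence at a distance on every network, including expanders. We then determine the order of the dependence range and derive the consequence for MLE.

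## 2 Problem Formulation

### 2.1 Basic Setup

Let $Y$ be a set of $q\ge2$ labels, and let $m\ge2$. A *template* is a function $\Psi:Y^m\to(0,\infty)$, for instance $\Psi_\theta=\exp\langle\theta,\phi\rangle$ for a feature map $\phi:Y^m\to\mathbb R^r$. We use one template and no varying attributes.

A *network* $G$ consists of a set $C$ of $n$ cliques, a set $V$ of $n$ vertices, and bijections $\sigma_1,\dots,\sigma_m:C\to V$. The vertex $\sigma_ic$ occupies *slot* $i$ of $c$. Thus our networks are regular: each vertex occupies each slot once. They include all translation-invariant models on lattice tori. With $y_c=(y_{\sigma_1c},\dots,y_{\sigma_mc})$, the model is
$$p(y)=\frac1{Z(G)}\prod_{c\in C}\Psi(y_c).$$
The network with one clique has partition function $\kappa=\sum_{a\in Y}\Psi(a,\dots,a)$.

The *factor graph* has node set $C\cup V$ and an edge $(c,i)$ joining $c$ to $\sigma_ic$. Girth refers to this multigraph, so girth at least four means that no clique repeats a vertex. The distance $\psi(v,v')$ between vertices is half their distance in the factor graph. Following He and Zhang, we put $\psi(c,c')=\max\{\psi(v,v'):v\in c,\ v'\in c'\}$.

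The Bethe partition function is defined by
$$\log Z_B(G)=\max\Big\{\sum_c\big(\mathbb E_{b_c}\log\Psi+H(b_c)\big)-(m-1)\sum_vH(b_v)\Big\}.$$
Here $H$ is entropy. The maximum is over distributions $b_c$ on $Y^m$ and $b_v$ on $Y$ such that the $i$th marginal of $b_c$ is $b_{\sigma_ic}$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ q$ | numbers of cliques, slots and labels |
| $\kappa$ | partition function of the one-clique network |
| $f_{i,a},\ w_i(a)$ | basis functions for slot $i$ and their weights |
| $W,\ K$ | the constants $(m+1)^{m(q-1)/2}$ and $mW$ |
| $T$ | matrix obtained by cutting one edge |

### 2.2 Definitions and Assumptions

**Definition 2.1** (Finite Distance Dependence; He and Zhang, 2014). *A feature map $\phi$ has finite distance dependence on a class of networks if there is a $\lambda^*$ such that, on each network of the class, $\operatorname{cov}(\phi_j(y_c),\phi_j(y_{c'}))=0$ for every $j$ whenever $\psi(c,c')>\lambda^*$.*

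To state our criterion, choose for each slot $i$ a basis $f_{i,0},\dots,f_{i,q-1}$ of $\mathbb R^Y$. For $\alpha\in\{0,\dots,q-1\}^m$, define $\hat\Psi(\alpha)$ and $\hat\Delta(\alpha)$ by
$$\Psi(y_1,\dots,y_m)=\sum_\alpha\hat\Psi(\alpha)\prod_if_{i,\alpha_i}(y_i),\qquad\hat\Delta(\alpha)=\sum_{y\in Y}\prod_if_{i,\alpha_i}(y).$$

**Definition 2.2** (Graded Template). *The template is graded if there are bases and real weights $w_i(a)$, with $w_i(0)=0$, such that $w(\alpha)=\sum_iw_i(\alpha_i)$ satisfies, for every $\alpha\ne0$,*
$$\hat\Psi(\alpha)\ne0\ \Rightarrow\ w(\alpha)>0,\qquad\hat\Delta(\alpha)\ne0\ \Rightarrow\ w(\alpha)<0.\tag{1}$$

**Example 2.1.** Let $m=3$, write labels as $(s,t,u)\in\{\pm1\}^3$, and put
$$\phi=\tfrac12s_1(1+u_1)\,t_2+\tfrac12s_1(1-u_1)\,s_3t_3\in\{\pm1\}.$$
Then $\Psi_\theta=\cosh\theta+\phi\sinh\theta$. Use the monomials as bases, with $f_{i,0}=1$. Give weight $3$ to $s$ and $su$ in slot 1. Give weight $-2$ to $t$ in slot 2 and to $st$ in slot 3. Give every other nonconstant monomial weight $-4$.

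Every term of $\phi$ has weight $1$. If $\alpha\ne0$ has $w(\alpha)\ge0$, its product of monomials is one of $s,su,st,stu,t,tu$, so $\hat\Delta(\alpha)=0$. Hence $\Psi_\theta$ is graded for every $\theta$.

### 2.3 The Road Map

Section 3 proves that a grading is sufficient. When the model is expanded in the chosen bases, the weights behave like a conserved charge. This confines each nonzero term to a neighborhood of the observed vertices.

Section 4 proves necessity. Joining copies of a network in a ring turns finite distance dependence into the identity $\operatorname{tr}T^2=(\operatorname{tr}T)^2$. This identity is linear in $T\otimes T$, so we pass to two copies of the model and apply invariant theory there. A dimension count then forces a product structure in the limit.

## 3 Combinatorial Analysis of Graded Templates

**Lemma 3.1.** *The weights of a graded template can be chosen so that $|w_i(a)|\le W$ and the conclusions in (1) read $w(\alpha)\ge1$ and $w(\alpha)\le-1$.*

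**Proof.** By scaling, the strengthened linear system is feasible. It has $m(q-1)$ unknowns, and each row has at most $m$ nonzero coefficients, all $\pm1$. A minimal face of the solution set contains a point obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. Cramer's rule and Hadamard's inequality bound its coordinates by $W$. □

Let $b_G(\rho)$ be the largest number of nodes in a ball of radius $\rho$ in the factor graph.

**Theorem 3.1** (Independence Bound). *Let $\Psi$ be graded and let $G$ be any network. Then $Z(G)=\kappa^n$. Moreover, let $A,B\subseteq V$ and let the integer $\rho\ge1$ satisfy*
$$(1+1/K)^\rho>\min\{K|A\cup B|,\ b_G(\rho)\}.\tag{2}$$
*If $\psi(v,v')>\rho$ for all $v\in A$ and $v'\in B$, then $y_A$ and $y_B$ are independent.*

**Proof.** Let $D\subseteq V$. Take functions $h_v$ on $Y$, with $h_v=1$ outside $D$. Expanding every copy of $\Psi$ gives
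$$Z(G)\,\mathbb E\prod_{v\in D}h_v(y_v)=\sum_\alpha\prod_c\hat\Psi(\alpha_c)\prod_v\Big(\sum_{y\in Y}h_v(y)\prod_if_{i,(\alpha_v)_i}(y)\Big).\tag{3}$$
Here $\alpha$ assigns an index to each edge, and $\alpha_z$ lists the indices at the node $z$.

Fix a nonzero term. Call $z$ *active* if $\alpha_z\ne0$. Give a clique the charge $w(\alpha_c)$ and a vertex the charge $-w(\alpha_v)$. Inactive nodes have charge zero. By Lemma 3.1, active nodes outside $D$ have charge at least one.

When charges are summed over a set of nodes, the edges inside the set cancel. So every set $S$ of nodes disjoint from $D$ satisfies
$$\#\{\text{active nodes in }S\}\le W\cdot\#\{\text{edges of nonzero index leaving }S\}.\tag{4}$$
In particular, at most $K|D|$ nodes outside $D$ are active. For $D=\emptyset$ only $\alpha=0$ survives, so $Z(G)=(\hat\Psi(0)\hat\Delta(0))^n$. The case $n=1$ identifies the base as $\kappa$.

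Now let $D\subseteq A\cup B$, and suppose that an active node $z$ has factor-graph distance greater than $\rho$ from $D$. Let $a_t$ count the active nodes within distance $t$ of $z$. An edge of nonzero index leaving this ball ends at an active node at distance $t+1$. Hence (4) gives $a_t\le K(a_{t+1}-a_t)$ for $t\le\rho$, and so $a_\rho\ge(1+1/K)^\rho$. But $a_\rho\le\min\{K|D|,b_G(\rho)\}$, contradicting (2). Thus every active node is within distance $\rho$ of $D$.

Divide the clique factors in (3) by $\hat\Psi(0)$ and the vertex factors by $\hat\Delta(0)$. This cancels $Z(G)$, and inactive nodes outside $D$ now contribute $1$. The radius-$\rho$ neighborhoods of $A$ and $B$ are disjoint, and no edge joins them. For $D=A\cup B$, the sum is therefore a product of two sums, one over each neighborhood. Taking $D=A$ and $D=B$ identifies these sums as $\mathbb E\prod_{v\in A}h_v$ and $\mathbb E\prod_{v\in B}h_v$. □

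Since $\log(1+1/K)>1/(K+1)$, two cliques have independent labels whenever
$$\psi(c,c')>(K+1)\log(2mK)+4.\tag{5}$$
Arbitrary sets are independent beyond distance $O(\log|A\cup B|)$. On networks with a common subexponential bound on $b_G$, such as tori of a fixed dimension, a constant distance suffices for sets of every size.

## 4 Algebraic Analysis of Finite Distance Dependence

### 4.1 Spectra of Cut Matrices

Let $e=(c,i)$ be an edge of $G$, and let $v=\sigma_ic$. The *cut matrix* $T$ is indexed by $Y\times Y$. Its entry $T(b,a)$ is the total weight of labelings with $y_v=a$ when slot $i$ of $c$ is made to read $b$. All entries are positive, and $Z(G)=\operatorname{tr}T$.

Given an edge $e'=(c',i)$ of another network $G'$, we *splice* the two networks by exchanging the vertex ends of $e$ and $e'$. This inserts the cut matrix $T'$ into $e$, and the result has $TT'$ as a cut matrix. Splicing preserves a lower bound $g$ on the girth. Indeed, a new cycle must use both new edges, and hence contains a path in $G-e$ between the ends of $e$.

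The *ring* $G_k$ consists of $k$ copies of $G$ spliced cyclically along $e$. It satisfies $Z(G_k)=\operatorname{tr}T^k$.

We will repeatedly use a consequence of the Vandermonde determinant: the numbers $\operatorname{tr}T^k$, for all large $k$, determine the nonzero eigenvalues of $T$ and their multiplicities.

**Lemma 4.1.** *Suppose that one of the following holds on the class of networks of girth at least $g$.*

*(a) The scalar feature $1/\Psi$ has finite distance dependence.*

*(b) The indicator features $\mathbf 1[y_c=j]$, $j\in Y^m$, have finite distance dependence.*

*(c) $Z(G)=Z_B(G)$.*

*Then each cut matrix of such a network has exactly one nonzero eigenvalue, counted with multiplicity. In particular,*
$$\operatorname{tr}T^2=(\operatorname{tr}T)^2.\tag{6}$$

**Proof.** In the ring with $k=s+t+2$, consider two copies of $c$ separated by $s$ copies of $G$ on one side and $t$ on the other. Their distance exceeds $\lambda^*$ whenever $s,t\ge s_0$, for some $s_0$.

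(a) Omit the factor $\Psi(y_c)$ from the definition of $T$. The resulting matrix does not depend on $b$, so it equals $\mathbf 1u^\top$ with $u>0$. Put $h(s)=u^\top T^s\mathbf 1>0$. The vanishing of the covariance reads
$$h(s)\,h(t)\operatorname{tr}T^{s+t+2}=h(s+t+1)^2\qquad(s,t\ge s_0).$$
Thus $h(s+1)h(t)=h(s)h(t+1)$, so $h(s)$ is a constant multiple of $\tau^s$ for $s\ge s_0$ and some $\tau>0$. Substituting back gives $\operatorname{tr}T^k=\tau^k$ for all large $k$.

(b) Scale $T$ to have Perron eigenvalue $1$. Then $T^t$ converges to a positive rank-one projection $\Pi$. Write $T=\sum_jT_j$, where $T_j$ collects the terms in which $c$ reads $j$. Letting $t\to\infty$ in the covariance identity gives
$$\operatorname{tr}(T_jT^sT_j\Pi)=\operatorname{tr}(T_j\Pi)^2.$$
The matrix $T_j$ has at most one nonzero row, so the left side equals $\operatorname{tr}(T_jT^s)\operatorname{tr}(T_j\Pi)$. Also $\operatorname{tr}(T_j\Pi)>0$ unless $T_j=0$. Hence $\operatorname{tr}(T_jT^s)=\operatorname{tr}(T_j\Pi)$ for every $j$. Summing over $j$ gives $\operatorname{tr}T^{s+1}=1$ for all $s\ge s_0$.

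(c) A maximizer in the definition of $Z_B(G_k)$ lifts to the $j$-fold cover $G_{jk}$. Therefore
$$\operatorname{tr}T^{jk}=Z_B(G_{jk})\ge Z_B(G_k)^j=(\operatorname{tr}T^k)^j.$$
Taking $j$th roots and letting $j\to\infty$ gives $\tau^k\ge\operatorname{tr}T^k$ for every $k$, where $\tau$ is the Perron eigenvalue. Suppose there are other nonzero eigenvalues. Dirichlet's simultaneous approximation theorem gives a $k$ for which all their $k$th powers have positive real part. This is a contradiction. □

### 4.2 From Spectra to Gradings

Let $F_1,\dots,F_m$ be finite-dimensional complex Hilbert spaces. A *pair* is an element $x=(\Psi,\Delta)$ of $(\bigotimes_iF_i)\oplus(\bigotimes_iF_i^*)$. Its value $Z_x(G)$ is obtained by placing $\Psi$ at the cliques and $\Delta$ at the vertices, and contracting along the edges. Cutting a slot-$i$ edge gives a cut matrix in $\operatorname{End}(F_i)$. Our model is the pair with $F_i=\mathbb C^Y$ and
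$$\Delta(f_1\otimes\dots\otimes f_m)=\sum_y\prod_if_i(y).$$

The group $\Gamma=\prod_iGL(F_i)$ acts on pairs and preserves every $Z_x(G)$. Let $M_i$ be $\Psi$ viewed as a linear map into $F_i$, and let $N_i$ be $\Delta$ viewed as a linear map out of $F_i$. Let $\mathcal S$ be the set of pairs for which every $M_i$ and $N_i$ has rank at most one. This is the closed, $\Gamma$-stable variety of pairs of product tensors.

We use three standard results. For the first two, see also Acuaviva et al. (2023, Section 2).

**(I1)** *If $Z_x(G)=Z_{\tilde x}(G)$ for every network, then the orbit closures of $x$ and $\tilde x$ meet.* By Schur–Weyl duality in each slot, the invariant polynomials are spanned by constants and contractions along $m$-tuples of permutations, that is, by the $Z_x(G)$. By Mumford's theorem, invariant polynomials separate disjoint orbit closures.

**(I2)** (Kempf and Ness, 1979) *Every orbit closure contains a point at which the squared norm is critical along the orbit, and every such point has a closed orbit.* Differentiating the squared norm shows that, for pairs, criticality means
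$$M_iM_i^*=N_i^*N_i\quad\text{for all }i.\tag{7}$$

**(I3)** (Kempf, 1978) *Let a product of general linear groups act by a representation defined over $\mathbb R$. Suppose the complex orbit closure of a real point $x$ meets a closed stable subvariety defined over $\mathbb R$. Then there is a one-parameter subgroup $\gamma$, defined over $\mathbb R$, such that $\lim_{z\to0}\gamma(z)x$ exists and lies in that subvariety.*

**Lemma 4.2.** *If two pairs have equal values on all networks of girth at least $g$, then they have equal values on all networks.*

**Proof.** We use downward induction on the girth. Suppose the values agree whenever the girth exceeds $\ell$, and let $G$ have girth $\ell$. Give its edges distinct powers of two $\omega(e)$. Form a network $G^{(k)}$ on $(C\cup V)\times\mathbb Z_k$ by joining $(c,s)$ to $(\sigma_ic,\ s+\omega(c,i))$.

A cycle of length at most $\ell$ in $G^{(k)}$ would project to a cycle of $G$ whose signed $\omega$-sum is divisible by $k$. That sum is nonzero. So $G^{(k)}$ has girth greater than $\ell$ once $k>\sum_e\omega(e)$.

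For any pair $x$ there is a matrix $L_x$ with $Z_x(G^{(k)})=\operatorname{tr}L_x^k$ for all $k\ge1$. It is the transfer matrix of one layer: a copy of $G$ with all edges cut, together with $\omega(e)-1$ identity wires for the copies of each edge $e$ that pass through the layer. For our two pairs these traces agree for large $k$. Hence they agree for $k=1$, where $G^{(1)}=G$. □

The construction also shows that networks of arbitrarily large girth exist. The next lemma is the central step.

**Lemma 4.3.** *If (6) holds for every cut matrix of every network of girth at least $g$, then the orbit closure of $x=(\Psi,\Delta)$ meets $\mathcal S$.*

**Proof.** By (I2), the orbit closure contains a pair $x_0=(\Psi_0,\Delta_0)$ satisfying (7). By continuity, it has the same values as $x$. Equation (6) says that $Z(G_2)=Z(G)^2$, so it also holds for the cut matrices of $x_0$. From now on, $M_i$, $N_i$ and $T$ refer to $x_0$. Let $R_i$ be the image of $M_i$, and put $r_i=\dim R_i$. By (7), it suffices to prove $r_i\le1$.

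*Step 1: two copies.* Consider the pair $x'=(\Psi_0\otimes\Psi_0,\ \Delta_0\otimes\Delta_0)$ on the spaces $F_i\otimes F_i$. Its maps are $M_i\otimes M_i$ and $N_i\otimes N_i$, so it satisfies (7). Its orbit under $\prod_iGL(F_i\otimes F_i)$ is therefore closed.

The cut matrices of $x'$ are the matrices $T\otimes T$. Let $\mathcal A_i$ be their linear span, taken over slot-$i$ edges in networks of girth at least $g$. By splicing, $\mathcal A_i$ is closed under multiplication. Its elements commute with the exchange of the two tensor factors, and their images lie in $R_i\otimes R_i$.

The trace of $T\otimes T$ on the antisymmetric subspace $\Lambda^2F_i$ is
$$\tfrac12\big((\operatorname{tr}T)^2-\operatorname{tr}T^2\big)=0.$$
Thus all positive powers of each element of $\mathcal A_i$ have trace zero on $\Lambda^2F_i$. Each element is consequently nilpotent on that subspace.

*Step 2: an operator that traces cannot detect.* The algebra $\mathcal A_i/\operatorname{rad}\mathcal A_i$ is semisimple, so it has an identity element, possibly zero. Lift this element to $P_i\in\mathcal A_i$. Every positive power of $P_i$ is also a lift, so we may assume that $P_i$ vanishes on $\Lambda^2F_i$. Its image then consists of symmetric tensors in $R_i\otimes R_i$, which gives
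$$\operatorname{rank}P_i\le r_i(r_i+1)/2.\tag{8}$$
For $U\in\mathcal A_i$, the difference $P_iU-U$ lies in the radical and is nilpotent. Hence
$$\operatorname{tr}(P_iU)=\operatorname{tr}U.\tag{9}$$

*Step 3: insertion.* Obtain $\tilde x$ from $x'$ by applying $P_1\otimes\dots\otimes P_m$ to its first tensor. To evaluate $\tilde x$ on $G$, we evaluate $x'$ with $P_i$ inserted in each slot-$i$ edge.

Let $G$ have girth at least $g$, and make these insertions one at a time. Each earlier insertion is a linear combination of splices with networks of girth at least $g$. So cutting the next edge, of slot $i$, leaves a matrix in $\mathcal A_i$. By (9), the next insertion does not change the value. Thus $Z_{\tilde x}(G)=Z_{x'}(G)$, and Lemma 4.2 extends this equality to all networks.

*Step 4: counting dimensions.* By (I1), the orbit closures of $\tilde x$ and $x'$ meet. The orbit of $x'$ is closed, so $x'$ lies in the orbit closure of $\tilde x$. Rank is preserved by the group and cannot increase in a limit. Together with (8), this gives
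$$r_i^2=\operatorname{rank}(M_i\otimes M_i)\le\operatorname{rank}P_i\le r_i(r_i+1)/2.$$
Therefore $r_i\le1$. □

**Lemma 4.4.** *If the orbit closure of the pair of a template meets $\mathcal S$, then the template is graded, with $f_{i,0}>0$ for all $i$.*

**Proof.** The subgroup $\gamma$ from (I3) splits $\mathbb R^Y$, in each slot, into spaces with integer weights. Since the limit exists, $\Psi$ has no component of negative total weight, and $\Delta$ vanishes on tensors of positive total weight.

The limit consists of the weight-zero parts. It has the form $(\bigotimes_ia_i,\bigotimes_ib_i)$ with real factors, and $\prod_ib_i(a_i)=\kappa\ne0$. It is fixed by $\gamma$, so each $a_i$ and $b_i$ is a weight vector. Put $f_{i,0}=a_i$, and complete the basis with weight vectors spanning $\ker b_i$. In these bases, both weight-zero parts are supported on $\alpha=0$, which proves (1). Since $\sum_iw_i(0)=0$, we may subtract $w_i(0)$ from $w_i$.

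For positivity, let $T$ be the slot-$i$ cut matrix of the one-clique network. In the new basis its entries are $\sum_\beta\hat\Psi(b,\beta)\hat\Delta(a,\beta)$, where $\beta$ lists the indices in the other slots. By (1), $T$ is $\kappa$ times the coordinate projection onto $f_{i,0}$, plus an operator that strictly raises weights.

The lowest-weight component of its positive Perron vector is therefore a nonzero multiple of $f_{i,0}$. Replace $f_{i,0}$ by this Perron vector. Up to scaling, this only adds terms of positive weight to $f_{i,0}$, so both implications in (1) are preserved. □

### 4.3 The Characterization

**Theorem 4.1** (Templates with Finite Distance Dependence). *For any template $\Psi$ and any $g$, the following are equivalent.*

*(a) The feature $1/\Psi$ has finite distance dependence on networks of girth at least $g$.*

*(b) The indicator features have finite distance dependence on networks of girth at least $g$.*

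*(c) $Z(G)=Z_B(G)$ on every network of girth at least $g$.*

*(d) $\Psi$ is graded.*

*(e) $Z(G)=\kappa^n$ on every network.*

*(f) There is a $\lambda^*$ such that, on every network, $y_c$ and $y_{c'}$ are independent whenever $\psi(c,c')>\lambda^*$.*

*In (f) one may take $\lambda^*=(K+1)\log(2mK)+4$. For templates with algebraic entries, these conditions are decidable.*

**Proof.** Each of (a), (b) and (c) implies (d), by Lemmas 4.1, 4.3 and 4.4. Theorem 3.1 and (5) show that (d) implies (e) and (f). Clearly (f) implies (a) and (b).

Vontobel (2013) proved that $Z_B(G)=\limsup_k\bar Z_k^{1/k}$, where $\bar Z_k$ is the average partition function of the $k$-fold covers of the factor graph. Each such cover is a network with $kn$ cliques. So (e) gives $Z_B(G)=\kappa^n$, and hence (c).

Finally, (d) is an existential sentence over the reals in the bases, coefficients and weights. It is decidable by Tarski's theorem. □

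For a log-linear template, $1/\Psi$ is a function of $\phi$. Hence (a) holds whenever the feature vectors of distant cliques are independent. If $\phi$ is a single Boolean formula, then $1/\Psi$ is affine in $\phi$, and Definition 2.1 for $\phi$ itself already implies (a).

In two common settings, the assumption leaves no dependence at all.

**Corollary 4.1.** *Suppose $\Psi$ satisfies the conditions of Theorem 4.1. If $q=2$, or if $\Psi$ is symmetric in its arguments, then $\Psi$ is a product of functions of single labels. Thus all labels are independent.*

**Proof.** Let $q=2$. By the proof of Theorem 4.1, we may take $f_{i,0}>0$. Let $\nu\propto\prod_if_{i,0}$, and put $\xi_i=f_{i,1}/f_{i,0}$. If every $w_i(1)$ is negative, only $\alpha=0$ occurs in $\Psi$.

Otherwise take $i$ with $w_i(1)\ge0$. Then (1) gives $\mathbb E_\nu\xi_i=0$. Nonconstant functions on two points have nonzero covariance, so $\mathbb E_\nu\xi_i\xi_j\ne0$ for $j\ne i$. Hence $w_i(1)+w_j(1)<0$. The only $\alpha$ that can have positive weight is then the $i$th unit vector, so $\Psi$ is a product.

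Now let $\Psi$ be symmetric. By König's edge-coloring theorem, every contraction along an $m$-regular bipartite multigraph is the value of a network, and so equals $\kappa^n$. These contractions span the invariants of a single $GL_q$ acting in all slots (Cai and Young, 2025). A pair of product tensors has the same values, so the orbit closure under this smaller group also meets $\mathcal S$.

The proof of Lemma 4.4 now gives one basis $f_a$ and one set of weights for all slots, with $f_0>0$. Since $\hat\Delta(a,a,0,\dots,0)=\sum_yf_a(y)^2f_0(y)^{m-2}>0$, every $a\ne0$ has negative weight. Only $\alpha=0$ can occur in $\Psi$. □

### 4.4 Discussions on the Dependence Range

We first show that the logarithm in Theorem 3.1 cannot be removed.

**Proposition 4.1.** *In Example 2.1, let $\theta>0$ and $k\ge1$. Every network of sufficiently large girth contains a vertex $v_0$ and a set $B$ of $2^k$ vertices at distance $k+1$ from it such that $y_{v_0}$ and $y_B$ are dependent.*

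**Proof.** Define the two children of $v$ to be the slot-1 vertices of the cliques that contain $v$ in slots 2 and 3. Let $v_1$ be the child of $v_0$ through slot 2, and let $B$ be the $k$th generation of descendants of $v_1$. For large girth these vertices form an embedded tree with the stated distances.

Expand $\mathbb E[t_{v_0}\prod_{v\in B}s_v]$ as in (3). Every term is nonnegative. The term that uses $s_1t_2$ and $s_1s_3t_3$ along the tree is positive, because $s\cdot t\cdot st=1$ at each internal vertex.

In contrast, $\mathbb Et_{v_0}=0$. A nonzero term would need the monomials $(1,t,1)$ or $(s,1,st)$ at $v_0$. In the first case $v_0$ has charge $2$. In the second it has charge $-1$ and meets two active cliques. Either way the total charge is positive, whereas it must be zero. □

The next two results encode tilings, a device used for tensor networks by Scarpa et al. (2020). For even $L$, let the *torus network* have its cliques at the points of $\mathbb Z_L^2$ with even coordinate sum, and its vertices at the other points. Slots 1 to 4 of a clique are its south, north, west and east neighbors. The cliques form two square sublattices of spacing two.

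Take disjoint finite sets of vertical and horizontal colors. A *tile* $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)$ has a vertical color or a blank in slots 1 and 2, and a horizontal color or a blank in slots 3 and 4. It is not entirely blank. Let the labels be signed colors $(\gamma,\pm1)$. Put $\chi_\gamma(\gamma',s)=s\,\mathbf 1[\gamma=\gamma']$ and $\chi_{\rm blank}=1$. A tile set $\mathcal T$ defines the template
$$\Psi=1+\frac1{2|\mathcal T|}\sum_{(\gamma_1,\dots,\gamma_4)\in\mathcal T}\ \prod_{i=1}^4\chi_{\gamma_i}(y_i).\tag{10}$$

A term in the expansion of $Z$ places tiles on some cliques. It is nonnegative, and it vanishes unless each colored side is matched across its vertex. Matched placements on a single sublattice contribute positively.

**Proposition 4.2.** *For $m=4$ and $q=12k-4$ with $k\ge2$, there is a graded template for which (f) requires $\lambda^*\ge2^k$. Thus the exponential dependence on $q$ in Theorem 4.1 is necessary.*

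**Proof.** We build a binary counter. For $0\le j<k$, use the tiles
$$(v_{j,b},\,v_{j,b'},\,h_{j,\beta},\,h_{j+1,\beta'}),\qquad(\text{blank},\,v_{j,0},\,s_j,\,s_{j+1}),\qquad(v_{j,1},\,\text{blank},\,s'_j,\,s'_{j+1}).$$
In the first family the bits satisfy $b+\beta=b'+2\beta'$, with $\beta=1$ when $j=0$ and $\beta'=0$ when $j=k-1$. The symbols $h_{0,1}$, $h_{k,0}$, $s_k$ and $s'_k$ denote blanks. There are $6k-2$ colors.

Define
$$P(\text{blank})=0,\qquad P(v_{j,b})=kb2^j,\qquad P(h_{j,\beta})=k\beta2^j+j-k.$$
Each tile of the first family satisfies $P(\gamma_2)+P(\gamma_4)-P(\gamma_1)-P(\gamma_3)=1$. Choose $P(s_j)$ and $P(s'_j)$, in descending order of $j$, so that the other tiles satisfy this too.

In each slot take $f_{i,0}=1$ and the functions $\chi_\gamma$ for the colors of that direction. Give $\chi_\gamma$ weight $3P(\gamma)$ in slots 2 and 4, and weight $-3P(\gamma)-1$ in slots 1 and 3. Complete the bases with functions of sufficiently negative weight. Each tile has weight at least $1$, and each matched pair at a vertex has weight $-1$. So (10) is graded.

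Let $v=(-1,0)$ and $v'=(-1,2^{k+1})$ in a large torus, so that $\psi(v,v')=2^k$. Consider $\mathbb E[\chi_{s_0}(y_v)\chi_{s'_0}(y_{v'})]$. All terms in its expansion are nonnegative. One positive term consists of a row of the second family, then $2^k-1$ rows counting from $0$ to $2^k-1$, and then a row of the third family.

On the other hand, flip the signs of all labels of colors $s_0,s'_0,v_{0,0},v_{0,1}$. Each tile contains these colors an even number of times, so $\Psi$ is preserved. Hence $\mathbb E\chi_{s_0}(y_v)=0$, and $y_v$ and $y_{v'}$ are dependent. □

**Proposition 4.3.** *For rational templates with $m=4$, it is undecidable whether (f) holds on the class of torus networks.*

**Proof.** No algorithm separates the tile sets that admit a periodic tiling from those that admit no tiling of the plane (Gurevich and Koryakov, 1972). Apply (10) to a tile set without blanks.

If it does not tile the plane, compactness gives a square that it cannot tile. In every nonzero term of (3), each tile is then within a bounded distance of $D$. The last paragraph of the proof of Theorem 3.1 gives (f) on tori.

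Suppose instead that it tiles periodically, and take an arbitrarily large torus whose sublattices can be tiled. In a nonzero term of $Z$, each sublattice is either full or empty. Let $c$ and $c'$ be distinct cliques in one sublattice. Omitting $\Psi(y_c)$, or $\Psi(y_{c'})$, or both, removes exactly the terms in which that sublattice is full. So $1/\Psi(y_c)$, $1/\Psi(y_{c'})$ and their product have the same mean $p\in(0,1)$. The covariance is $p-p^2>0$ at every distance. □

### 4.5 Sample Complexity of MLE

The true parameter is unknown, so a guarantee based on the template should hold on a set of parameters. This has a strong consequence.

**Theorem 4.2** (Reduction to Independent Samples). *Suppose $\Psi_\theta=\exp\langle\theta,\phi\rangle$ satisfies the conditions of Theorem 4.1 for all $\theta$ in a nonempty open set. Put $\bar\phi(a)=\phi(a,\dots,a)$ and $\pi_\theta(a)\propto\exp\langle\theta,\bar\phi(a)\rangle$. Then, on every network and for every $\theta^*$, the MLE has the same law as the MLE from $n$ independent draws from $\pi_{\theta^*}$.*

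*In particular, suppose $|\phi_j|\le\phi_{max}$ and $n^{-1}\operatorname{var}_{\theta^*}[\sum_c\phi(y_c)]\succeq C_{min}I$ with $C_{min}>0$. Then $r\le q-1$. For $0<\varepsilon\le1/(2\sqrt r\phi_{max})$ and $0<\delta<1$, the MLE exists and is within $L_2$ distance $\varepsilon$ of $\theta^*$ with probability at least $1-\delta$, provided that*
$$n>\frac{e^2r\phi_{max}^2}{\varepsilon^2C_{min}^2}\Big(1+\sqrt{2\log(1/\delta)}\Big)^2.$$

**Proof.** By (e) and analytic continuation, $Z(G;\theta)=\kappa(\theta)^n$ for all $\theta$. So $\sum_c\phi(y_c)$ has the moment generating function of a sum of $n$ independent copies of $\bar\phi$. In both experiments, the likelihood is the same function of this sum. This proves the first claim, and we may now work with independent draws.

A covariance matrix on $q$ points has rank at most $q-1$, so $r\le q-1$. Put $R=\sqrt r\phi_{max}$. If $\|\theta-\theta^*\|_2\le\varepsilon$, then $\pi_\theta\ge e^{-2R\varepsilon}\pi_{\theta^*}\ge\pi_{\theta^*}/e$. Hence the normalized log-likelihood $\ell^{(n)}$ satisfies $-\nabla^2\ell^{(n)}\succeq(C_{min}/e)I$ on this ball. By concavity, its maximizer lies inside the ball whenever $\|\nabla\ell^{(n)}(\theta^*)\|_2<\varepsilon C_{min}/e$.

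This gradient norm has mean at most $R/\sqrt n$, and changing one draw changes it by at most $2R/n$. The bounded differences inequality completes the proof. □

The bound involves neither the degree nor the dependence range, and it is logarithmic in $1/\delta$. For these families, dependence among the labels has no effect on the MLE, even when it is as far-reaching as in Proposition 4.1.

## 5 Concluding Remarks

A template has finite distance dependence for all features on all regular networks exactly when it is graded, and exactly when the Bethe approximation is always exact. Binary and symmetric templates have the property only when their labels are independent. Other templates can have it with an exponentially large range.

Two questions remain open. First, for a general feature map, we have not shown that zero correlation of each coordinate implies condition (a). Our theorem covers indicator features, a single Boolean feature, and arbitrary features when the assumption is read as independence. Second, with several templates or varying attributes, the two-copy pair in Lemma 4.3 need not be critical, so a different argument is needed.
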